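# Uniformity without Mixing: Phase Transitions in Pair-Switching Rerandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rerandomization algorithms run a pair-switching Metropolis chain with weights $M^{-1/T}$ and stop at an assignment whose Mahalanobis distance $M$ is at most $a$. PSRR stops at the first such assignment. PSRSRR adds a rejection step that is meant to restore uniformity once the chain has mixed. We ask what actually makes the output uniform. For $n$ units, a fixed number $p$ of Gaussian covariates and $a\to0$, the answer is the size of $a$ relative to a single switch. When $a\gg1/n$, both outputs are asymptotically singular to the uniform law. When $n^{-1-4/p}\ll a\ll1/n$, both are asymptotically uniform in total variation at every temperature, although the chain stops exponentially long before its relaxation time. Uniformity persists down to exponentially small thresholds if and only if $T\ge2/p$. We also bound the running time and give a repair: at $T=2/p$, dividing the stopping probability by $n$ makes the output asymptotically uniform over this whole range of thresholds.

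## 1 Introduction

Rerandomization improves the precision of an experiment by excluding assignments with poor covariate balance. In the version of Morgan and Rubin (2012), the assignment is uniform on the set $\mathcal W_a$ where the Mahalanobis distance is at most $a$. Large-sample inference is derived for this uniform law (Li et al., 2018; Wang and Li, 2022). Drawing from it by rejection takes order $a^{-p/2}$ attempts, which rules out stringent thresholds.

Local search is much faster. Krieger et al. (2019) switch treatment-control pairs greedily. Zhu and Liu (2023) use a Metropolis rule and stop on entering $\mathcal W_a$ (PSRR). Lu, Zhang and Zhu (2026) observe that the stationary law is proportional to $M^{-1/T}$ and cancel this weight with a rejection step (PSRSRR). They prove approximate uniformity when the acceptance checks are separated by at least the order of the relaxation time. For their practical algorithm, which has no such spacing, they suggest that the wait for an acceptance acts as a burn-in, and they choose $T=1.8/p$ empirically. We know of no published theorem establishing uniformity or bounding the running time for either practical algorithm.

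We ask which ingredient produces uniformity: the mixing of the chain, the rejection step, or something else. The answer depends on the threshold and the temperature, and it is the same for PSRR and PSRSRR.

| Threshold ($a\to0$) | $T\ge2/p$ | $T<2/p$ |
|---|---|---|
| $a\gg n^{-1}$ | singular | singular |
| $n^{-1-4/p}\ll a\ll n^{-1}$ | uniform | uniform |
| $n^{-C_1}<a\lesssim n^{-1-4/p}$ | uniform | not determined here |
| $e^{-c_0n}\le a\le n^{-C_1}$ | uniform | not uniform |

Each entry concerns the law of the entire assignment vector, given the covariates, in total variation. Where the output is uniform, the rejection step almost never changes it, and mixing is not needed. The proofs rest on an approximate mean value property for harmonic functions of the chain.

Section 2 describes the algorithms. Section 3 states the results, and Section 4 discusses their limits. Proofs are in Appendix A and further related work is in Appendix B.

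## 2 Preliminaries

### 2.1 Rerandomization Using the Mahalanobis Distance

Let $\mathcal W$ be the set of vectors in $\{0,1\}^n$ with $n_t$ ones and $n_c=n-n_t$ zeros. Unit $i$ has covariates $X_i\in\mathbb R^p$, with sample covariance $S_{XX}$. Put $m=n_tn_c/n$ and
$$M(W)=m(\bar X_t-\bar X_c)^\top S_{XX}^{-1}(\bar X_t-\bar X_c),\qquad \mathcal W_a=\{W:M(W)\le a\}.$$

**Standing assumptions.** The $X_i$ are independent draws from a nondegenerate Gaussian law, as in the simulations of Lu et al. (2026). The numbers $p\ge1$ and $T>0$ are fixed, and $n_t/n$ is bounded away from $0$ and $1$. The threshold satisfies $e^{-c_0n}\le a\to0$, where $c_0>0$ is the constant chosen in the proof of Lemma A.2.

### 2.2 Pair-Switching and Stopping Rules

The chain starts uniformly on $\mathcal W$. At each step it proposes to switch a uniform treatment-control pair, and it moves from $W$ to the proposal $W^*$ with probability $\min\{1,(M(W)/M(W^*))^{1/T}\}$. Its kernel $Q$ has stationary law $\pi\propto M^{-1/T}$.

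At each time $t\ge0$, the algorithm stops and outputs the current state $W$ with probability $s(W)$, where
$$\text{PSRR: }\ s=\mathbb I\{M\le a\},\qquad \text{PSRSRR}(\epsilon):\ s=\epsilon\,(M/a)^{1/T}\,\mathbb I\{M\le a\}.$$
We have added the factor $\epsilon=\epsilon_n\in(0,1]$. PSRSRR is the case $\epsilon=1$, and for PSRR we also set $\epsilon=1$. Checking at every step follows the text and Appendix A.3 of Lu et al. (2026). Their pseudocode differs slightly and is treated in Proposition 3.6.

Let $t^*$ be the number of steps. Let $H$ be the law of the output given $X$, and let $D_n=d_{TV}(H,\mathrm{Unif}(\mathcal W_a))$.

## 3 Results

### 3.1 Output Distribution of the Stopped Chain

**Theorem 3.1.** *For PSRR and PSRSRR$(\epsilon)$:*

*(a) If $\epsilon na\to\infty$, then $D_n\to1$ in probability.*

*(b) If $\epsilon na\to0$, and either $T\ge2/p$ or $n^{1+4/p}a\to\infty$, then $D_n\to0$ in probability.*

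One switch moves the standardized imbalance by order $n^{-1/2}$, while the acceptable ball has radius $\sqrt a$. When $\epsilon=1$, the algorithm stops near the boundary of a ball much larger than one step. It enters a much smaller ball by a jump that lands anywhere inside. Part (b) says that all other features of the assignment are then uniform too.

The extra condition in (b) cannot be dropped.

**Theorem 3.2.** *If $T<2/p$, there is a constant $C_1$ such that $\liminf\mathbb ED_n>0$ for both PSRR and PSRSRR whenever $a\le n^{-C_1}$.*

Thus each algorithm is asymptotically uniform for all admissible thresholds $a=o(1/n)$ exactly when $T\ge2/p$. The proof identifies the bias at lower temperatures: assignments that keep the most similar pairs of units in the same arm are undersampled.

**Theorem 3.3.** *At every temperature, the inverse spectral gap of $Q$ is at least $e^{cn}$ with probability tending to one. Suppose also that the conditions of Theorem 3.1(b) hold with $\epsilon=1$ and $a\ge n^{-O(1)}$. Then, with probability tending to one, PSRSRR stops in polynomial time, at the first acceptable assignment it visits. If moreover $T<2/p$, then with probability tending to one its whole trajectory lies in $\{M\ge a/n\}$ and $\pi(M\ge a/n)\le e^{-cn}$.*

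At $T=1.8/p$, the output can therefore be uniform although the run never sees a typical state of $\pi$.

### 3.2 Running Time and the Choice of Temperature

**Theorem 3.4.** *Consider PSRSRR$(\epsilon)$ with $a,\epsilon\ge n^{-O(1)}$.*

*(a) If $T=2/p$, then $t^*=O_P\big(n+\{\epsilon^{-1}+(na)^{-p/2}\}\log n\big)$.*

*(b) If $T>2/p$ and $na\to0$, then $\mathbb P(t^*\le t_n)\to0$ for every $t_n=o\big(n^{p/2-1/T}(na)^{-p/2}\big)$.*

*(c) If $T<2/p$, then $\mathbb E(t^*\mid X)\ge e^{cn}$ with probability tending to one.*

For $\epsilon=1$ and $a\le n^{-1-2/p}$, every temperature above $2/p$ is slower than $2/p$ by a power of $n$. Every lower temperature has exponential mean running time because of rare traps. This gives a theoretical counterpart to the empirical rule $1.8/p$.

### 3.3 Practical Implementation

Theorems 3.1(b) and 3.4(a) give a rule that needs no tuning.

**Corollary 3.5.** *With $T=2/p$ and $\epsilon=1/n$, we have $D_n\to0$ in probability for every admissible threshold sequence. If $a\ge n^{-1-2/p}$, then $t^*=O_P(n\log n)$.*

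After the covariates are standardized, a step costs $O(p)$ operations. For any potential outcomes and any confidence procedure, the coverage under this sampler differs from that under classical rerandomization by at most $D_n$.

One detail of implementation matters. The pseudocode of Lu et al. (2026, Algorithm 3) makes a check only after an accepted move.

**Proposition 3.6.** *If $T<2/p$ and $n^{-1-4/p}\ll a\ll n^{-1}$, that variant has $\liminf\mathbb ED_n>0$.*

PSRR is asymptotically uniform in this range, so here the rejection step creates the bias. Checks should also be made after rejected proposals.

## 4 Conclusion and Discussion

Pair-switching rerandomization is uniform when the acceptable ball is small compared with one switch and no small group of switches dominates the entrances to it. The first requirement gives the threshold $1/n$, and the second gives the temperature $2/p$.

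The results are asymptotic, and we report no experiments. They do not cover growing $p$, non-Gaussian covariates, the boundary $\epsilon na\asymp1$, or the undetermined cell of the table. Singularity to the uniform law does not by itself invalidate a particular confidence interval. It means that validity cannot be deduced from uniformity.

## A Technical Proofs

### A.1 Notation and Technical Lemmas

By affine invariance, take $X_i\sim N(0,I_p)$. Define the linear map $z(v)=S_{XX}^{-1/2}\sum_iv_i(X_i-\bar X)$, so that $M=|z|^2/m$. Assignments are written $x,y$, and functions of $z$ are also viewed as functions on $\mathcal W$. Put
$$\beta=2/T,\quad w=|z|^{-\beta},\quad r=\sqrt{ma},\quad \delta=n^{-2/p},\quad N=n_tn_c,\quad A=\mathcal W_a=\{|z|\le r\}.$$
Let $\mu$ and $\mu_A$ be uniform on $\mathcal W$ and $A$. Let $b_\rho$ be the uniform density on the centered ball of radius $\rho$, let $V$ be the volume of the ball of radius $r$, and let $\gamma$ be the $N(0,2I_p)$ density. Positive constants $c,C$ do not depend on $n$.

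Let $q$ be the proposal kernel, equal to $1/N$ between neighbors. Define
$$\kappa(x,y)=q(x,y)\min\{w(x),w(y)\},\qquad \mathcal Lf(x)=\sum_y\kappa(x,y)\{f(x)-f(y)\}.$$
Then $\mathcal L=w(I-Q)$, and $\mathcal L$ is symmetric with respect to the *initial* law $\mu$. The kernel $q$ has spectral gap $1/m$ (Diaconis and Shahshahani, 1987). Since $|z|\le n$,
$$\operatorname{Var}_\mu f\le m\,\mu(f(I-q)f)\le n^{1+\beta}\mu(f\mathcal Lf).\tag{1}$$

For a function $f$ on $\mathcal W$ that may depend on $X$, write
$$\langle f\rangle=(2\pi m)^{p/2}\,\mathbb E\mu(f).$$
The letter $\phi$ always denotes such a function with values in $[0,1]$. The following lemmas are proved in Section A.6.

**Lemma A.1.** *Fix $k$. Let $v_1,\dots,v_k\perp\mathbf1$ be linearly independent, with Gram matrix $\Gamma$. Then $Y=(z(v_1),\dots,z(v_k))$ has density*
$$(2\pi)^{-pk/2}(\det\Gamma)^{-p/2}\{e^{-t/2}+O(n^{-1}e^{-t/4})\},\qquad t=\operatorname{tr}(Y\Gamma^{-1}Y^\top).\tag{2}$$
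*If the $v_j$ are integer vectors of bounded length and $x\in\mathcal W$, then $(z(x),Y)$ has density at $(z,\xi)$ equal to*
$$(2\pi m)^{-p/2}\{e^{-|z|^2/2m}\gamma_\Gamma(\xi)+O(n^{-1/2}e^{-c|z|^2/m-c|\xi|^2})\},\tag{3}$$
*where $\gamma_\Gamma$ is the $N(0,\Gamma\otimes I_p)$ density. For switches of disjoint pairs, $\gamma_\Gamma=\gamma^{\otimes k}$.*

In particular, $\langle|g(z)|\rangle\le C\int|g|e^{-c|z|^2/m}dz$.

The *length* of a pair of units $\{i,j\}$ is $|z(e_i-e_j)|$. The pair is *$L$-close* if its length is at most $L\delta$. By (2), the expected number of $L$-close pairs is $O(L^p)$, and the probability that two of them overlap is $O(L^{2p}/n)$. So the event $\mathcal G$ that no pair is $(1/\log n)$-close has probability tending to one.

**Lemma A.2.** *We have $(2\pi m)^{p/2}\mu(A)/V\to1$ in $L^2$. Hence $\mathbb E\mu_A(\phi)=\langle\phi b_r\rangle+o(1)$, uniformly in $\phi$. For fixed $L$, the fraction of assignments in $A$ that split no $L$-close pair between the arms is bounded away from zero in probability.*

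**Lemma A.3.** *For a deterministic function $J(z,\xi)$, put*
$$\hat J(x)=\sum_yq(x,y)J(z(x),z(y)-z(x)),\qquad \bar J(z)=\int J(z,\xi)\gamma(\xi)\,d\xi.$$
*With norms taken under $e^{-c|\xi|^2}d\xi$,*
$$\langle|\hat J-\bar J|\rangle\le C\int e^{-c|z|^2/m}\{n^{-1/4}\|J(z,\cdot)\|_1+n^{-1}\|J(z,\cdot)\|_2\}\,dz.$$

Next, fix a smooth radial probability density $\psi$ with compact support in $\mathbb R^p\setminus\{0\}$. Put $\psi_K(z)=K^{-p}\psi(z/K)$, $\Psi(t)=\int_{|z|\le t}\psi$ and $\Xi(t)=e^{t^2/2}\mathbb P(\chi_p>t)$. With $\omega$ the area of the unit sphere, define a radial function by
$$F_K(z)=\omega^{-1}\int_0^{|z|}t^{\beta+1-p}\,\Psi(t/K)\,\Xi(t/\sqrt m)\,dt.$$

**Lemma A.4.** *If $1\le K=o(\sqrt n)$, then uniformly in $\phi$,*
$$|\mathbb E\mu(\phi)-\langle\phi\psi_K\rangle-\langle F_K\mathcal L\phi\rangle|\le C_\psi/K+o(1).$$

**Lemma A.5.** *Let $\beta>p$ and $\alpha=\min\{1,(\beta-p)/2\}$. If $\rho\le1$, $\rho<\rho'\le2\rho$, and $\mathcal L\phi=0$ on $\{|z|>\rho\}$, then*
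$$|\langle\phi b_{\rho'}\rangle-\langle\phi b_\rho\rangle|\le C\{\rho^\alpha+n^{-1/4}+(\delta/\rho)^{p/2}\}.$$

For $\beta\le p$ and $r\to0$, put $r_*=\max(r,\delta)$ and
$$\sigma=r_*\log(1/r_*),\quad w_\sigma=w\,\mathbb I\{|z|>\sigma\},\quad \ell=\int w_\sigma\gamma,\quad \hat w=\frac{qw_\sigma}{\ell},\quad \nu=\frac{w_\sigma\cdot q1_A}{V\ell}.$$
Then $\ell\asymp1$ if $\beta<p$, and $\ell\asymp\log(1/r_*)$ if $\beta=p$. The energy $\langle\phi\mathcal L\phi\rangle$ is a sum of squared differences over edges. Let $\mathcal E_A(\phi)$ be the part coming from edges not contained in $A$.

**Lemma A.6.** *Let $\beta\le p$ and $r\to0$. Then $\langle b_r|\hat w-1|\rangle\to0$. If $\mathcal E_A(\phi)=O(V\ell)$, and $\limsup\langle F_K\mathcal L\phi\rangle\le0$ for all fixed $\psi$ and $K$, then $\mathbb E\mu(\phi)\le\langle\phi\nu\rangle+o(1)$.*

### A.2 Proof of Theorem 3.1

For $B\subseteq A$, let $\phi(x)$ be the probability that the algorithm started at $x$ stops in $B$. Then $H(B)=\mu(\phi)$ and $\phi=s1_B+(1-s)Q\phi$, so
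$$\mathcal L\phi=ws\,(1_B-Q\phi).\tag{4}$$
Here $ws=\epsilon r^{-\beta}1_A$ for PSRSRR$(\epsilon)$, and $ws=w1_A\ge r^{-\beta}1_A$ for PSRR.

**Part (a).** Fix $\eta\in(0,1)$. Take $B=\{|z|\le(1-\eta)r\}$, take $\psi$ supported in $\{1-\eta<|z|<1\}$, and let $K=r\to\infty$. Then $F_r=0$ on $B$. On $A$ we have $F_r(z)\ge cr^{\beta+2-p}f(z/r)$, for a fixed $f\ge0$ that is positive wherever $\psi$ is.

On $A\setminus B$ we have $Q\phi\ge\phi$, so (4) gives $\mathcal L\phi\le-\epsilon r^{-\beta}\phi$. Lemma A.4 and dominated convergence yield
$$\mathbb EH(B)\le C\int(\psi-c\epsilon r^2f)_++o(1)\to0.$$
By Lemma A.2, $\mathbb E\mu_A(B)\to(1-\eta)^p$. Since $\eta$ is arbitrary, $\mathbb ED_n\to1$.

**Part (b).** Choose $B$ so that $D_n=H(B)-\mu_A(B)$. Passing to subsequences, assume that $r\to r_0\in[0,\infty]$, $\epsilon\to\epsilon_0$ and $\mathbb E\mu_A(\phi)\to c_*$. If $r_0>0$, then $\epsilon_0=0$. Step 1 shows that $\mathbb E\mu_A(B)\to c_*$. Steps 2–5 show that $\limsup\mathbb E\mu(\phi)\le c_*$, which completes the proof.

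**Step 1: the stopping rule.** For PSRR, $\phi=1_B$ on $A$. For PSRSRR$(\epsilon)$, summing (4) over $\mathcal W$ gives $\mu_A(B)=\mu_A(Q\phi)$. As $|\phi-Q\phi|\le\epsilon$, this settles the case $\epsilon_0=0$.

If $\epsilon_0>0$, then $r\to0$. From $y\in A$ with $|z(y)|\ge\eta r$, the probability of moving before stopping is at most
$$\frac{1-Q(y,y)}{s(y)}=\frac{r^\beta}{\epsilon}\kappa(y,\mathcal W)\le\frac{\eta^{-\beta}q(y,\{|z|\le\sqrt r\})+r^{\beta/2}}{\epsilon}.$$
By (3), $\langle b_r\,q(\cdot,\{|z|\le\sqrt r\})\rangle=O(r^{p/2})$. Letting $\eta\to0$ after $n\to\infty$, we obtain
$$\text{from }\mu_A\text{, the algorithm stops without moving, with probability }1-o(1).\tag{5}$$
In particular, $\mathbb E\mu_A(|\phi-1_B|)\to0$.

**Step 2: $r_0=\infty$.** Take $K=r$ and $\psi$ arbitrarily close to $b_1$ in $L^1$. Since $F_r\le Cr^{\beta+2-p}$ on $A$, (4) gives $|\langle F_r\mathcal L\phi\rangle|\le C\epsilon r^2\to0$. Lemma A.4 gives the claim.

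**Step 3: $0<r_0<\infty$.** Define $\bar\phi_n$ on $\mathbb R^p$ by $\int g\bar\phi_n=\langle\phi\,g(z)\rangle$ for all integrable $g$. These functions are uniformly bounded, so a subsequence has a weak-star limit $\bar\phi$. It suffices to show $\bar\phi=c_*$ almost everywhere. Indeed, $F_K\mathcal L\phi=0$ for large fixed $K$, and we may then let $K\to\infty$ in Lemma A.4.

By (4), $\langle\phi\mathcal L\phi\rangle\le C\epsilon\to0$. Let $I(z,z')$ be bounded, antisymmetric and compactly supported, and put $J(z,\xi)=I(z,z+\xi)$. Since $w$ is bounded below on compact sets, symmetrization and Cauchy–Schwarz give $\langle\phi\hat J\rangle^2\le C\langle\phi\mathcal L\phi\rangle$. By Lemma A.3,
$$\iint\{\bar\phi(z)-\bar\phi(z')\}I(z,z')\gamma(z'-z)\,dz\,dz'=0.$$
Hence $\bar\phi$ is constant, and its value is $\lim\langle\phi b_r\rangle=c_*$.

**Step 4: $r_0=0$ and $\beta>p$.** Here $r/\delta\to\infty$ by assumption. Define $\bar\phi$ as in Step 3. Summing Lemma A.5 over the $O(\log n)$ dyadic scales between $r$ and a fixed $\rho\le1$ gives
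$$\Big|\int\bar\phi\,b_\rho-c_*\Big|\le C\rho^\alpha.\tag{6}$$

Put $\bar\kappa(z,z')=\min\{w(z),w(z')\}\gamma(z'-z)$. If $F$ is bounded with compact support away from $0$, then $\langle\phi\mathcal LF\rangle=\langle F\mathcal L\phi\rangle=0$ for large $n$. Lemma A.3 and the symmetry of $\bar\kappa$ imply
$$\int\bar\kappa(z,z')\{\bar\phi(z)-\bar\phi(z')\}\,dz'=0\quad\text{for almost every }z.\tag{7}$$

The density proportional to $\min\{w(z),w(\cdot)\}$ is a mixture of the densities $b_{t|z|}$, $t\ge1$, with a mixing law that does not depend on $z$. Its $L^1$ distance from the normalized $\bar\kappa(z,\cdot)$ tends to zero as $z\to0$. So (6) and (7) give $\bar\phi(z)\to c_*$ as $z\to0$, outside a null set.

For $\eta>0$, the function $f=(\bar\phi-c_*-\eta)_+$ therefore vanishes near $0$. Since $w$ is integrable away from $0$, we may multiply (7) by $f$, integrate and symmetrize. This gives $\iint\bar\kappa\,\{f(z)-f(z')\}^2\le0$, so $f=0$. The same argument applies to $(c_*-\eta-\bar\phi)_+$. Thus $\bar\phi=c_*$.

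**Step 5: $r_0=0$ and $\beta\le p$.** Set $\phi=0$ outside the event $\mathcal G$, which changes $\mathbb E\mu(\phi)$ and $\mathbb E\mu_A(\phi)$ by $o(1)$. On $\mathcal G$, an edge leaving $A$ ends at a state with $|z|\ge r_-=\max\{r,\delta/(2\log n)\}$. By (3),
$$\langle1_A\,\kappa(\cdot,\{r_-\le|z|\le\sigma\})\rangle\le CV\int_{r_-\le|z|\le\sigma}w=o(V\ell).\tag{8}$$
The last integral is $O(\sigma^{p-\beta})$ if $\beta<p$, and $O(\log\log(1/r_*))$ if $\beta=p$. The other edges leaving $A$ contribute $V\ell\langle b_r\hat w\rangle\sim V\ell$.

Since $\mathcal L\phi=0$ off $A$, summation by parts bounds $\mathcal E_A(\phi)$ by the sum of these two contributions. Summing $\mathcal L\phi$ over $A^c$ gives
$$\sum_{y\in A,\,x\notin A}\kappa(y,x)\{\phi(x)-\phi(y)\}=0.$$
With (8), this yields $\langle\phi\nu\rangle=\langle\phi b_r\hat w\rangle+o(1)\to c_*$. Lemma A.6 completes the proof. $\square$

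### A.3 Proof of Theorem 3.2

Let $H_0$ be the law of the first acceptable state. Define $h(x)$ as the expected sum of $1/w$ along the chain from $x$, before it reaches $A$. Then $h=0$ on $A$, $\mathcal Lh=1$ off $A$, and $\mu(h\mathcal Lh)=\mu(h)$. If $\phi$ is the probability of entering $A$ at $y$, then $\mu(\phi\mathcal Lh)=\mu(h\mathcal L\phi)=0$. This reads
$$H_0(y)=\mu(y)\Big\{1+\sum_x\kappa(y,x)h(x)\Big\}.\tag{9}$$
Put $\zeta=\delta^{\beta-p}$ and $k=\lceil(1+3\beta)\log_2n\rceil$. We first bound $h$.

**Step 1: disjoint cubes.** For $y\in A$, let $d_1\le d_2\le\cdots$ be the lengths of the pairs split by $y$. Call $y$ *good* if $d_l\le L_0l^{1/p}\delta$ for all $l\le k$.

Fix $y$ and condition on $y\in A$. For $1\le t\le L_0k^{1/p}$, (3) shows that the number of split $t$-close pairs has mean of order $t^p$ and variance $O(t^p+n^{-1/2}t^{2p})$. Apply Chebyshev's inequality at $t=L_02^{j/p}$ for $0\le j\le\log_2k$. For large $L_0$, it shows that $y$ is good except with probability $CL_0^{-p}+o(1)$. By Lemma A.2, we can fix $L_0$ so that at least half of $A$ is good with probability at least $0.9$.

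For large $C_1$, the following also holds with probability at least $0.9$: the $L_0k^{1/p}$-close pairs are disjoint, and no nontrivial $\{0,\pm1\}$-combination of their vectors $z(e_i-e_j)$ has norm at most $2r$.

To see this, note that $S_{XX}\to I_p$, so it suffices to treat the vectors $X_i-X_j$ with both tolerances doubled. With probability at least $0.95$, the close pairs are then disjoint and number at most $C_2k$. On this event, a forbidden combination puts some $X_i-X_j$ within $4r$ of one of at most $3^{C_2k}$ points determined by the other rows. This has probability at most $Cn^23^{C_2k}r^p$, which tends to zero for large $C_1$.

On these events, attach to each good $y$ the cube of $2^k$ assignments obtained by switching subsets of its $k$ shortest split pairs. The cubes are disjoint. If two of them met, the difference of their base points would be a forbidden combination.

**Step 2: the bound on $h$.** Let $f$ vanish on $A$, and let $f_l$ be its mean over the subcube generated by the first $l$ pairs of a good $y$. Then $f_0=0$, and $f_l-f_{l-1}$ is $2^{-l}$ times a sum of $2^{l-1}$ edge differences. On that subcube $|z|\le Cl^2\delta$. By Cauchy–Schwarz,
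$$f_k^2\le\Big\{\sum_{l}2^{-l}N(Cl^2\delta)^\beta\Big\}\sum_{\text{cube edges}}\kappa(x,x')\{f(x)-f(x')\}^2.$$
The first factor is $O(\zeta)$. So the mean $f_U$ of $f$ over the union $U$ of the cubes satisfies $f_U^2\le C\zeta\,\mu(f\mathcal Lf)/\mu(A)$. By (1) and the choice of $k$,
$$\{f_U-\mu(f)\}^2\le\frac{\operatorname{Var}_\mu f}{2^{k-1}\mu(A)}\le\frac{2\zeta\,\mu(f\mathcal Lf)}{\mu(A)}.$$
Taking $f=h$ gives $\mu(h)\le C\zeta/\mu(A)$.

Since $\mathcal Lh\le1$ everywhere, $h\le t+e^{-t\mathcal L}h$. At $t=n^{2+\beta}$, (1) gives $e^{-t\mathcal L}(x,y)\le\mu(y)+e^{-n}\le2\mu(y)$. Also $\mu(A)\le Ca^{p/2}$ with probability tending to one. Increasing $C_1$ if necessary, we obtain $\max h\le C\zeta/\mu(A)$.

**Step 3: the bias.** An edge that switches a pair of length $d$ has $\kappa\le(d/2)^{-\beta}/N$. Let $\Theta_L$ be the sum of these bounds over all pairs that are not $L$-close. By (2), $\mathbb E\Theta_L\le CL^{p-\beta}/\zeta$. If $y\in A$ splits no $L$-close pair, then (9) gives
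$$H_0(y)/\mu_A(y)\le\mu(A)+C\zeta\Theta_L.\tag{10}$$
For large fixed $L$, the right side is at most $1/2$ with probability at least $0.9$. By Lemma A.2, such $y$ make up a fraction at least $c$ of $A$ with probability at least $0.9$. This proves the theorem for PSRR.

For small fixed $L$, with probability at least $0.9$ no pair is $L$-close and the right side of (10) is bounded. Then $H_0\le C\mu_A$, and (5) shows that the PSRSRR law is within $o_P(1)$ of $H_0$. All five events hold together with probability at least $0.5-o(1)$. $\square$

### A.4 Proofs of Theorems 3.3 and 3.4

**Theorem 3.3 and Theorem 3.4(c).** Let $A_0=\{M\le e^{-c_0n}\}$. By Lemma A.2 and its proof, with probability tending to one, $\mu(A_0)\asymp e^{-c_0np/2}$ and $|A_0|\ge2$. On $\mathcal G$, all neighbors of $y\in A_0$ have $|z|\ge n^{-3}$, so
$$1-Q(y,y)\le n^Ce^{-c_0n/T}.$$
Some such $y$ has $\pi(y)\le1/2$. Testing with its indicator bounds the spectral gap by $2\{1-Q(y,y)\}$.

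If $a\ge n^{-O(1)}$, then $s\le n^Ce^{-c_0n/T}$ on $A_0$ as well. Hence both $\mathbb E(t^*\mid X)$ and $\mu(M^{-1/T})$ are at least $n^{-C}e^{c_0n(1/T-p/2)}$. For $T<2/p$, this proves Theorem 3.4(c) and the bound on $\pi(M\ge a/n)$.

By (1), $\mu(A)\mu(h)^2\le\operatorname{Var}_\mu h\le n^{1+\beta}\mu(h)$. Since $w\le r^{-\beta}$ off $A$, the mean entrance time is at most $r^{-\beta}n^{1+\beta}/\mu(A)$, which is polynomial with probability tending to one. Theorem 3.1(b) for PSRR shows that the entrance state is asymptotically uniform. It therefore has $M/a$ bounded away from zero in probability. By (5), PSRSRR stops there after $O_P(1)$ further steps. This proves Theorem 3.3.

**Theorem 3.4(a).** Here $\beta=p$. Put $t_n=n+(\epsilon^{-1}+V^{-1})\log n$. It suffices to show $\mathbb P(t^*>1/\eta)\to0$ whenever $n^{-1}\le\eta t_n\to0$.

Let $A_1=\{|z|\le n^{-C_3}\}$, with $C_3$ large. Before each check, abort the run with probability $1$ on $A_1$ and with probability $\eta$ elsewhere. Let $\phi(x)$ be the probability of aborting from $x$. A run longer than $1/\eta$ is aborted with probability at least $1-e^{-1}$, so we need only show $\mathbb E\mu(\phi)\to0$.

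Off $A_1$ we have $\phi=\eta+(1-\eta)(1-s)Q\phi$. Therefore
$$\mathcal L\phi+ws\phi\le g:=2\eta w1_{A_1^c}+\{\kappa(\cdot,A_1^c)+ws\}1_{A_1}.$$
By (3), $\langle g\rangle\le C\eta\log n$ for large $C_3$. Multiplying the inequality by $1$, $\phi$ and $F_K$ in turn gives
$$\langle\phi b_r\rangle\le C\langle g\rangle/\epsilon\to0,\qquad\langle\phi\mathcal L\phi\rangle=o(\min\{1,V\}),\qquad\langle F_K\mathcal L\phi\rangle\le C\eta n\to0.$$
The last bound uses $F_K\le C|z|^2(1+|z|/\sqrt m)^C$.

Pass to a subsequence with $r\to r_0$.

- If $r_0=\infty$, apply Lemma A.4 with $K=r$ and $\psi\le Cb_1$.
- If $0<r_0<\infty$, the argument of Step 3 in Section A.2 gives $\bar\phi=0$, and Lemma A.4 applies.
- If $r_0=0$, Cauchy–Schwarz over the edges from $A$ to $\{|z|>\sigma\}$ gives $(\langle\phi\nu\rangle-\langle\phi b_r\hat w\rangle)^2\le C\langle\phi\mathcal L\phi\rangle/(V\ell)\to0$, and Lemma A.6 applies.

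In each case $\mathbb E\mu(\phi)\to0$.

**Theorem 3.4(b).** Let each step take an exponential time of mean $1/w$. The resulting process has generator $-\mathcal L$ and is stationary from time zero. It reaches $A$ by time $t$ with probability at most $\mu(A)+t\,\mu(1_A\kappa(\cdot,A^c))$. Since $\beta<p$, (3) bounds the mean of this by $Cm^{-p/2}V(1+t)$.

Choose $t=o(m^{p/2}/V)$ with $tm^{-\beta/2}\gg\max(t_n,1)$. Then $A$ is not reached by time $t$, with probability tending to one. As $\mu(M)=p$, with probability at least $1-2p/R$ the process spends at least half of $[0,t]$ in $\{M\le R\}$. There, steps occur at rate at least $(Rm)^{-\beta/2}$. Since $R$ is arbitrary, more than $t_n$ steps occur by time $t$ with probability tending to one. $\square$

### A.5 Proof of Proposition 3.6

Let $S=\{r/2<|z|\le r\}$. A check in $S$ succeeds with probability at least $2^{-\beta}$, so the expected number of checks in $S$ is at most $2^\beta$. The expected number of failed checks at $y\in A$ is $H(y)\{1-s(y)\}/s(y)$. After each, the next accepted move enters $S$ with probability $\kappa(y,S)/\kappa(y,\mathcal W)$. Thus
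$$\sum_{y\in A}H(y)\,\frac{1-s(y)}{s(y)}\,\frac{\kappa(y,S)}{\kappa(y,\mathcal W)}\le2^\beta.$$

Fix $\eta>0$. On $\{\eta r\le|z|\le r/2\}$, apply Lemma A.3 to both conductances, scaled by $r^{\beta-p}/V$. The errors tend to zero because $r\gg\delta$. So, outside an $o_P(1)$ fraction of this set, their ratio is at least $c(|z|/r)^{\beta-p}$, with $c$ independent of $\eta$.

If $\mathbb ED_n\to0$ along a subsequence, it follows that $c\int_{\eta\le|z|\le1/2}|z|^{-p}dz\le2^\beta$. This fails for small $\eta$. $\square$

### A.6 Proofs of the Technical Lemmas

**Lemma A.1.** The standardized covariate matrix is $\sqrt{n-1}$ times a uniform orthonormal $p$-frame in $\mathbf1^\perp$. A $p\times k$ block $Z$ of a uniform orthogonal matrix of order $d\ge p+k$ has density proportional to $\det(I-ZZ^\top)^{(d-p-k-1)/2}$ on $\{\|Z\|<1\}$ (Eaton, 1989, Chapter 7). So the density of $Y$ is proportional to
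$$\det\{I-Y\Gamma^{-1}Y^\top/(n-1)\}^{(n-p-k-2)/2}$$
on its support. This equals $e^{-t/2}\{1+O((1+t^2)/n)\}$ for $t\le n^{1/4}$, and is at most $e^{-t/3}$ everywhere for large $n$. Normalizing gives (2).

The unit vector $u_x=(x-n_t\mathbf1/n)/\sqrt m$ satisfies $z(x)=\sqrt m\,z(u_x)$ and $u_x^\top v_j=O(n^{-1/2})$. Only finitely many $\Gamma$ occur, so (2) applied to $(u_x,v_1,\dots,v_k)$ gives (3). $\square$

**Lemma A.2.** Put $v=(2\pi m)^{-p/2}V\asymp a^{p/2}$. Fix $j\ge0$ disjoint pairs. Let $E$ be the event that all are $L$-close, and let $S$ be the set of assignments treating all $2j$ units, so that $\mu(S)\ge c^j$ for large $n$. With $\theta=u_x^\top u_y$, (2) gives
$$\mathbb P(x\in A\mid E)\sim v,\qquad\mathbb P(x,y\in A\mid E)\sim v^2(1-\theta^2)^{-p/2},$$
uniformly for $|\theta|\le1/2$.

For independent uniform $x,y$, Hoeffding's inequality for the hypergeometric law gives $\theta\to0$ in probability and $\mathbb P(|\theta|>1/2)\le2e^{-c_1n}$. In particular, $|\mathcal W|\ge e^{c_1n}/2$. Choose $c_0=c_1/(2p)$, so that $e^{-c_1n}=o(v^2)$. The first two moments then show that $\mu(A\cap S)/\{v\mu(S)\}\to1$ in $L^2$, conditionally on $E$.

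The case $j=0$ is the first claim. For each $j$, the expected number of $j$-tuples of disjoint $L$-close pairs is bounded. So, with probability tending to one, $\mu_A(S)\ge c^j/2$ for all such tuples. The number of $L$-close pairs is tight, and they are disjoint with probability tending to one. This proves the last claim. $\square$

**Lemma A.3.** Subtracting $\bar J$ changes the norms by at most a constant factor, so assume $\bar J=0$. Let $f$ be the density of $z(x)$, and expand $f(z)\mathbb E\{\hat J(x)^2\mid z(x)=z\}$ over pairs of switches using (3).

Identical switches form a fraction $1/N$ of the terms, and switches sharing one unit form a fraction $O(1/n)$. For disjoint switches, the main term of (3) integrates to zero. The total is at most
$$Cm^{-p/2}e^{-c|z|^2/m}\{N^{-1}\|J(z,\cdot)\|_2^2+n^{-1/2}\|J(z,\cdot)\|_1^2\}.$$
Multiply by $f(z)$, take square roots, and integrate over $z$. $\square$

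**Lemma A.4.** Write $F=F_K$ and $P(z)=(1+|z|/\sqrt m)^C\,\mathbb I\{|z|\ge cK\}$. The function $\Xi$ and its first two derivatives grow at most polynomially. Hence $|\nabla^jF|\le C|z|^{\beta+2-p-j}P$ for $j=1,2,3$. We have $\mathcal LF=\hat J$, where
$$J=\min\{w(z),w(z+\xi)\}\{F(z)-F(z+\xi)\}=-w\nabla F\cdot\xi+J_2+J_3,$$
$$J_2=-\tfrac12w\,\xi^\top\nabla^2F\,\xi-\min(0,\nabla w\cdot\xi)\,\nabla F\cdot\xi,$$
and $J_3$ is the remainder. We treat the three terms in turn.

- The mean of $\xi$ over all switches is exactly $-z/m$, so the linear term contributes $w\,z\cdot\nabla F/m$.
- We have $\bar J_2=-\operatorname{div}(w\nabla F)$ and $|J_2|\le C|z|^{-p}|\xi|^2P$. Lemma A.3 gives $\langle|\hat J_2-\bar J_2|\rangle=O(n^{-1/4}\log n)$.
- If $|\xi|\le|z|/2$, Taylor's theorem gives $|J_3|\le C|z|^{-p-1}|\xi|^3P$. Otherwise $J_3$ vanishes unless $|\xi|\ge cK$, and $|J_3|\le C(1+|\xi|)^C$. By (3), $\langle|\hat J_3|\rangle\le C/K$.

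The main terms sum to
$$-e^{|z|^2/2m}\operatorname{div}\big(e^{-|z|^2/2m}w\nabla F\big)=(2\pi m)^{-p/2}\Psi(|z|/K)-\psi_K(z)\,\Xi(|z|/\sqrt m).$$
Since $K=o(\sqrt n)$, replacing $\Psi$ and $\Xi$ by $1$ costs $o(1)$ in $\langle|\cdot|\rangle$. Multiply by $\phi$ and use the symmetry of $\mathcal L$. $\square$

**Lemma A.5.** Use as coordinate the volume $u$ of the ball of radius $|z|$, and let $u_1,u_2$ correspond to $\rho,\rho'$. Define
$$\Lambda(u)=\int_u^\infty t|w'(t)|\,dt,\qquad G(u)=\int_0^u\frac{\mathbb I\{u_1<t\le u_2\}}{t^2\Lambda(t)}\,dt,\qquad F=G+uG'.$$
Then $G(t)$ is the mean of $F$ on $[0,t]$. Writing $\min\{w(u),w(u')\}=\int_{\max(u,u')}^\infty|w'|$ and integrating by parts,
$$\int\min\{w(u),w(u')\}\{F(u)-F(u')\}\,du'=u\Lambda(u)G'(u)-\int_u^\infty\Lambda G'=b_{\rho'}-b_\rho.$$

The function $F$ vanishes for $|z|\le\rho$, is constant for $|z|>2\rho$, and is $O(\rho^{\beta-2p})$. Write $\mathcal LF=\hat J$ and $z'=z+\xi$. Then $J$ vanishes unless $\min(|z|,|z'|)\le2\rho$ and $\max(|z|,|z'|)>\rho$. Where it does not vanish, $|J|\le C\rho^{\beta-2p}\max(|z|,|z'|)^{-\beta}$. Consequently,
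$$\iint|J|\le C,\qquad\iint|J||\xi|^\alpha\le C\rho^\alpha,\qquad\int\|J(z,\cdot)\|_2\,dz\le C\rho^{-p/2}.$$
The second bound shows that $\bar J$ is within $C\rho^\alpha$ of $\gamma(0)(b_{\rho'}-b_\rho)$ in $L^1$. Now apply Lemma A.3 to $\langle\phi\hat J\rangle=\langle F\mathcal L\phi\rangle=0$. $\square$

**Lemma A.6.** We use the bounds $\int w_\sigma e^{-c|z|^2}\le C\ell$, $\int w_\sigma^2e^{-c|z|^2}\le C\sigma^{-p}$ and $w_\sigma\le n^2$. Since $\sigma\gg\delta$, Lemma A.3 with $J=b_r(z)w_\sigma(z+\xi)/\ell$ proves the first claim. With Lemma A.2, it also gives $(2\pi m)^{p/2}\mu(\nu)\to1$ in $L^1$.

*Step 1: $\langle\phi\,q^k\nu\rangle=\langle\phi\nu\rangle+o(1)$ for fixed $k$.* Expanding $(q1_A)^2$ and using (3),
$$V\ell\langle\nu^2\rangle\le C\sigma^{-p}(V+1/N)\to0.$$
Write $\langle\phi\,q^{t+1}\nu\rangle-\langle\phi\,q^t\nu\rangle=\langle(q\phi-\phi)\,q^t\nu\rangle$ as a sum over edges. Since $q$ contracts $L^2(\mu)$, Cauchy–Schwarz bounds the part inside $\{|z|\le R\}$ by
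$$C\langle\nu^2\rangle^{1/2}\{R^\beta\mathcal E_A(\phi)+\langle1_A\rangle\}^{1/2}\to0.$$

The weights in this sum are those of a $q$-walk $x_0,x_1,\dots$ from $\mu$, weighted by $b_r(x_0)w_\sigma(x_1)/\ell$. Given $X$ and its first switch, its switches are disjoint except with probability $O(1/n)$. For disjoint switches, (3) gives Gaussian tails. So the remaining edges have total weight at most $Ce^{-cR^2}+o(1)$. Let $R\to\infty$ and sum over $t<k$.

*Step 2: a second moment.* Put $\lambda=w_\sigma\gamma/\ell$ and $g_k=\lambda*\gamma^{*k}$. We claim that for fixed $k\ge2$,
$$\langle(q^k\nu-g_k)^2\rangle\le o(1)+Cn^{5-k}/V.\tag{11}$$
By the walk representation, $\langle g_k\,q^k\nu\rangle$ and $\langle g_k^2\rangle$ both equal $\int g_k^2+o(1)$. Also,
$$\langle(q^k\nu)^2\rangle=(2\pi m)^{p/2}\ell^{-2}\,\mathbb E\{b_r(y)w_\sigma(x)w_\sigma(x')b_r(y')\},$$
where $y,x,\dots,x',y'$ is a stationary $q$-walk of $2k+2$ steps. Put $v_1=x-y$, $v_2=x'-x$ and $v_3=y'-x'$. There are four cases.

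1. All switches are disjoint. By (3), the contribution is $\iint\lambda(z)\gamma^{*2k}(z'-z)\lambda(z')+o(1)=\int g_k^2+o(1)$.
2. Some switches overlap, but $v_1,v_2,v_3$ are linearly independent. This has probability $O(1/n)$, and by (3) it contributes $O(1/n)$.
3. We have $v_3=\pm v_1$, and $v_2$ is not a multiple of $v_1$. This has probability at most $1/N$. Applying (3) to $(v_1,v_2)$ and using $2w_\sigma(x)w_\sigma(x')\le w_\sigma(x)^2+w_\sigma(x')^2$, the contribution is $O(\sigma^{-p}/N)=o(1)$.
4. We have $v_2\in\operatorname{span}(v_1,v_3)$. Then $x$ and $x'$ differ in at most four coordinates, so at least $k-1$ of the middle switches reuse a unit. This has probability $O(n^{1-k})$ and contributes $O(n^{5-k}/V)$.

This proves (11).

*Step 3: conclusion.* Along a subsequence, either $V\ge n^{-2-\beta}$ or $V<n^{-2-\beta}$. Take $k\ge\beta+8$.

In the first case, (11) and the tail bound of Step 1 give $\langle|q^k\nu-g_k|\rangle\to0$. Since $\lambda$ has bounded first moment, $\|g_k-\gamma^{*k}\|_{L^1}\le C/\sqrt k$, with $C$ independent of $k$. Apply Lemma A.4 with $K=\sqrt k$. Letting $n\to\infty$, then $k\to\infty$, and finally $\psi\to\gamma$ in $L^1$ proves the lemma.

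In the second case, (1) gives $\langle\{\phi-\mu(\phi)\}^2\rangle\le Cn^{1+\beta}V\ell$, where edges inside $A$ are bounded using $\langle1_A\rangle\le CV$. By (11) and $\ell\le C\log n$,
$$\langle\{\phi-\mu(\phi)\}\,q^k\nu\rangle^2\le Cn^{1+\beta}\ell\,(V+n^{5-k})\to0.$$
Finally, $\langle\mu(\phi)\,q^k\nu\rangle=\mathbb E\mu(\phi)+o(1)$, because $(2\pi m)^{p/2}\mu(\nu)\to1$ in $L^1$. Step 1 completes the proof. $\square$

## B Additional Related Work

### B.1 Number Partitioning

For $p=1$, and without fixed arm sizes, our setting is close to random number partitioning with logarithmic energy. Junier and Kurchan (2004) studied its Metropolis dynamics by physical arguments and simulation; see also Junier and Bertin (2004). They identified a glass temperature, corresponding to $2/p$ here, and observed that below it the smallest items dominate escape rates. Theorem 3.2 uses the analogous effect for the closest pairs. The scale $M\asymp n^{-1-4/p}$ is the one attained by greedy switching (Krieger et al., 2019). Second-moment counts like Lemma A.2 are standard in this area (Borgs et al., 2001).

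### B.2 Stopped Markov Chains

Ben Arous and Gayrard (2008) give conditions for uniform hitting distributions of simple random walk on the hypercube. In our problem the transition rates depend on the same covariates as the target set. Andral et al. (2024) study rejection sampling applied to a Markov chain and identify the invariant law of the accepted states, whereas we study the first accepted state.

The time change behind $\mathcal L$ is a standard device, and Černý and Wassmer (2017) use a similar one for the random energy model. The test function in Lemma A.5 is adapted from the eigenfunctions of the independence sampler found by Liu (1996).
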